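# Contextual Cascading Bandits with Arbitrary Bounded Rewards: The Minimax Regret of Oracle-Efficient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual cascading bandits in which an action adaptively inspects items from a set of size at most $K$, along a list or through a graph, and earns an arbitrary reward in $[0,1]$. The weights of the items are independent Bernoulli variables whose means are linear in $d$ features. The agent has a black-box approximation oracle for the current round. For each item it also knows an action that observes the item with probability at least $p$.

We determine the $n$-step minimax regret of agents that make polynomially many oracle calls. For a fixed approximation ratio, adaptively chosen feasible sets, any number of items, and $K,d$ at least logarithmic in the number of calls, it is
$$\tilde\Theta\Big(\min\Big\{n,\ d\sqrt n+(Kd^2)^{2/3}n^{1/3}+Kd^2/p\Big\}\Big).$$
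Monotone rewards need only the term $d\sqrt n$, so the other two terms are the price of giving up monotonicity. For a fixed feasible set, the lower bound holds with $Kd$ in place of $Kd^2$. For lists that stop at the first success, or at the first failure, the upper bound holds without the last term and without any assumption on observation probabilities.

## 1. Introduction

In a combinatorial bandit, a learning agent repeatedly chooses an action built from items with unknown random weights. Finding the best action is often hard even when the weight distributions are known. The agent is therefore given an offline $\alpha$-approximation oracle and competes with an $\alpha$ fraction of the optimal reward.

Li et al. (2016) added linear contexts to the cascading form of this problem, in which only a prefix of the chosen list is observed. Like most work in the area, they assume that the reward is monotone in the mean weights. The oracle can then simply be run on upper confidence bounds. They remark that monotonicity is unnecessary if one can optimize jointly over actions and plausible weights, but an ordinary offline algorithm does not solve that problem. They name lower bounds and cascades on general graphs as open directions.

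Monotonicity fails in natural cascades. When recommended products have prices, a more attractive cheap product near the top of the list can lower revenue. When two campaigns compete in a social network, a stronger edge may help the rival (Zuo et al., 2022). We ask how much regret such problems cost an agent that has only the ordinary oracle.

First, we give an algorithm for independent binary weights, arbitrary adaptive cascades and arbitrary rewards in $[0,1]$. If every item can be observed with probability $p$ by a known action, its regret is
$$\tilde O\big(d\sqrt n+(Kd^2)^{2/3}n^{1/3}+Kd^2/p\big).$$
It makes $O(n\ln n)$ oracle calls per round. The leading term is that of an ordinary linear bandit, with no $p$ and only logarithmic dependence on $K$.

Second, for the disjunctive and conjunctive stopping rules we remove both the term $Kd^2/p$ and the assumption behind it. Prices, costs and position discounts may be arbitrary, provided the reward stays in $[0,1]$.

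Finally, we show that all three terms are necessary for black-box agents with polynomially many calls, when feasible sets may change adaptively and $K,d$ are at least logarithmic. For $p=1$, the minimax regret is linear until $n\approx Kd^2$, grows like $n^{1/3}$ until $n\approx K^4d^2$, and grows like $\sqrt n$ afterwards. The two extra terms come from the limits of the oracle: they disappear if the reward is monotone or if joint optimization is available.

Section 2 reviews related work, and Section 3 defines the model. Section 4 presents the algorithm and the results, and Section 5 concludes. The appendices contain the complete proofs.

## 2. Related Work

Table 1 lists the closest settings. Regret bounds are compared further in Section 4.3.

| | context | condition on reward | oracle | regret, up to logarithms and smoothness constants |
|---|---|---|---|---|
| C³-UCB | yes | monotone, Lipschitz | approximate | $d\sqrt{Kn}/p^*$ |
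| VAC²-UCB | yes | monotone, modulated smoothness | approximate | $d\sqrt n$ |
| CTS | no | Lipschitz | exact | has a term exponential in $K$ |
| C³-RP (ours) | yes | in $[0,1]$ | approximate | $d\sqrt n+(Kd^2)^{2/3}n^{1/3}+Kd^2/p$ |

*Table 1. Settings and guarantees. Here $p^*$ is the smallest probability that a feasible list is fully observed.*

Cascading bandits were introduced by Kveton et al. (2015), and C³-UCB is the contextual algorithm of Li et al. (2016). Wang and Chen (2017) removed the factor $1/p^*$ in the non-contextual case by charging errors only to observed items. Liu et al. (2023) did so with contexts. Their VAC²-UCB reaches $\tilde O(d\sqrt n)$ under a smoothness condition involving variances and observation probabilities. All of these results use monotonicity.

Combinatorial Thompson sampling (CTS) avoids monotonicity when the oracle is exact (Hüyük and Tekin, 2019). Agarwal et al. (2024) turn offline approximation algorithms into $\tilde O(\sqrt n)$-regret learners for monotone adaptive probing problems without contexts; see also Hu and Ghuge (2026) and Zhuo and Nagarajan (2026). Harada et al. (2026) study semi-bandit stochastic optimization beyond monotone problems. We claim no priority for dropping monotonicity as such. Our contribution is the minimax rate with contexts, including the matching oracle lower bounds.

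Several of our tools are known. Variance-weighted regression appears in Zhou and Gu (2022), Vial et al. (2022) and Liu et al. (2023). Gaussian optimism for linear rewards is due to Agrawal and Goyal (2013), and taking the best of many samples appears in Agrawal and Jia (2017). Bounding reward differences by divergences between transcripts is standard (Foster et al., 2021), as is the orthogonal expansion of functions of biased bits (O'Donnell, 2014). Hazan and Koren (2016) prove oracle lower bounds for adversarial online learning. Jin (2026) proves statistical lower bounds for adaptively chosen action sets.

## 3. Problem Formulation

Let $E$ be a finite set of items, let $n\ge2$, and let $\theta_*\in\mathbb R^d$ be unknown with $\|\theta_*\|_2\le\sqrt d$. At the start of round $t$, the environment chooses features $x_{t,a}$ with $\|x_{t,a}\|_2\le1$ and a finite set $\mathcal S_t$ of feasible actions. These choices may depend on $\theta_*$, the past and private randomness. The features are shown to the agent.

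Given the past and all choices made in round $t$, the weights $Y_{t,a}\in\{0,1\}$ are independent, with means
$$w_{t,a}=\theta_*^\top x_{t,a}\in[0,1].$$
An item with $x_{t,a}=0$ has the known weight $0$. We give it that value in every oracle query and otherwise ignore it.

**Actions.** An action $A$ has a support of at most $K$ items and inspects them one at a time, without repetition. It chooses the next item, or stops, using the weights it has seen and its own coins. It then pays a reward in $[0,1]$ determined by the same information. The agent sees the set $O_t$ of inspected items and their weights.

A list with a stopping rule is an action. So is an independent cascade from a seed set in a graph with $K$ edges.

Let $f(A,w)$ be the expected reward when the means are $w\in[0,1]^E$. By independence, $f(A,\cdot)$ is *multi-affine*, that is, affine in each coordinate separately. Its values lie in $[0,1]$, so it is 1-Lipschitz in each coordinate. We assume nothing else about it.

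**Oracle.** In round $t$ the agent may submit queries $w\in[0,1]^E$. The oracle returns an action $A\in\mathcal S_t$ with $f(A,w)\ge\alpha\max_{A'\in\mathcal S_t}f(A',w)$, together with the value $f(A,w)$. Here $\alpha\in(0,1]$.

The agent is also handed some *known* feasible actions. A *black-box agent* accesses $\mathcal S_t$ only through these actions and the oracle, and plays only actions it has received in one of these two ways.

**$p$-observability.** In every round and for every item $a$, a designated known action inspects $a$ with probability at least $p$. In the list model of Li et al. (2016), any feasible list containing $a$ serves, with $p=p^*$. If every item can be placed first, then $p=1$.

With $A_t$ the action played, the $\alpha$-regret is
$$R^\alpha(n)=\mathbb E\sum_{t=1}^n\Big(\alpha\max_{A\in\mathcal S_t}f(A,w_t)-f(A_t,w_t)\Big).$$
The notation $\tilde O,\tilde\Theta$ hides powers of $\ln(nKd)$. We write $\operatorname{clip}(y,I)$ for the point of the interval $I$ nearest to $y$. We often use the following bound on the Bernoulli divergence:
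$$\mathrm{kl}(y\|y')\le\frac{(y-y')^2}{y'(1-y')}.\tag{1}$$

## 4. Algorithms and Results

### 4.1. Algorithm

Without monotonicity, no single query is optimistic for every action. We look instead for a random query that is nearly optimistic for the unknown best action with inverse-polynomial probability. There are two ways to build one.

- Rounding each mean independently and without bias preserves the expectation of every multi-affine function. However, the rounding must be about $\sqrt K$ times wider than the estimation error.
- A Gaussian perturbation of the parameter needs no such widening. However, it is optimistic only to first order.

We round the items that are poorly estimated and perturb the rest.

Set
$$\beta=4\sqrt{d\ln(18n^2K)},\qquad \Lambda=\sqrt{2\ln(64K)},\qquad \Gamma=1024\,\Lambda^2\beta^2d\ln(2nK).$$
Thus $\Gamma=O(d^2\ln^3(2nK))$. Start with $V_0=I$ and $\hat\theta_0=0$. In round $t$, omitting the index $t$ where it is clear, define
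$$m_a=\operatorname{clip}(\hat\theta_{t-1}^\top x_a,[0,1]),\qquad b_a=\beta\|x_a\|_{V_{t-1}^{-1}},$$
$$v_a=m_a(1-m_a)+b_a,\qquad u_a=256\Lambda^2\,b_a^2/v_a.\tag{2}$$
The number $u_a$ measures the uncertainty about item $a$ relative to its variance. After the round, update
$$V_t=V_{t-1}+\sum_{a\in O_t}\frac{x_{t,a}x_{t,a}^\top}{v_{t,a}},\qquad
\hat\theta_t=V_t^{-1}\sum_{s\le t}\sum_{a\in O_s}\frac{x_{s,a}Y_{s,a}}{v_{s,a}}.\tag{3}$$
Let $\mathcal E_t$ be the event $\|\hat\theta_{t-1}-\theta_*\|_{V_{t-1}}\le\beta$. On this event, $|m_a-w_{t,a}|\le b_a$ for every $a$. The following lemma is proved in Appendix A.

**Lemma 4.1.** *However the actions are chosen, $\mathcal E_1,\dots,\mathcal E_n$ all hold with probability at least $1-1/n$. Moreover, it always holds that*
$$\sum_{t=1}^n\min\Big\{1,\sum_{a\in O_t}u_{t,a}\Big\}\le\Gamma.$$

To leave room for perturbations near $0$ and $1$, we move the estimates slightly inward. For an item with $u_a\le1$, put
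$$c_a=\operatorname{clip}\big(m_a,[u_a/8,\,1-u_a/8]\big),\qquad \sigma_a^2=c_a(1-c_a).$$

**Lemma 4.2.** *Suppose $u_a\le1$. Then:*

1. *$\Lambda b_a\le\sigma_a\sqrt{u_a}/8\le\sigma_a^2/2$;*
2. *if $|y-m_a|\le b_a$, then $|y-c_a|\le\frac58\sigma_a\sqrt{u_a}$;*
3. *on $\mathcal E_t$, $|c_a-\hat\theta_{t-1}^\top x_a|\le u_a/4$.*

**Proof.** Drop the index $a$ and let $q=b^2/v=u/(256\Lambda^2)$. We have $\sigma^2\ge m(1-m)$ and $\sigma^2\ge u/16$. Hence $b^2\le q(\sigma^2+b)$, which gives $b\le q+\sigma\sqrt q\le2\sigma\sqrt q$. Together with $\sqrt u\le4\sigma$, this proves part 1.

Part 2 follows from part 1 and $|c-m|\le u/8\le\sigma\sqrt u/2$.

For part 3, it remains to bound $|m-\hat\theta_{t-1}^\top x|$. If this is nonzero, then $m\in\{0,1\}$, so $v=b$ and $b=q\le u/8$. In that case $|m-\hat\theta_{t-1}^\top x|\le|w-\hat\theta_{t-1}^\top x|\le b\le u/8$. □

Let $\tau=\min\{1/K,\ (\Gamma/(n\sqrt K))^{2/3}\}$. Call an item *fine* if $u_a\le\tau$, *coarse* if $\tau<u_a\le1/K$, and *fresh* if $u_a>1/K$. A *random query* $\tilde w$ is drawn as follows.

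- Draw one vector $\zeta\sim\mathcal N(0,V_{t-1}^{-1})$. For each fine item, set
$$\tilde w_a=c_a+\operatorname{clip}\big(\beta\zeta^\top x_a,[-\Lambda b_a,\Lambda b_a]\big).$$
This lies in $[0,1]$ by Lemma 4.2.
- For each coarse item, let $\rho_a=\sqrt{Ku_a}\le1$. Independently draw $\tilde w_a$ from the two points $\max\{0,c_a-\rho_a\}$ and $\min\{1,c_a+\rho_a\}$, with probabilities chosen so that its mean is $c_a$.

**Algorithm 1: C³-RP (round and perturb)**

> Parameter: $M=\lceil8en\ln n\rceil$. For $t=1,\dots,n$:
>
> 1. Receive the features and compute (2).
> 2. If some item is fresh, play the designated action for that item.
> 3. Otherwise, submit $M$ independent random queries. Play the returned action with the largest reported value.
> 4. Observe the inspected weights and update (3).

### 4.2. Results

#### 4.2.1. General Results

**Theorem 4.3.** *In the model of Section 3, under $p$-observability, C³-RP satisfies*
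$$R^\alpha(n)\le2\sqrt{n\Gamma}+4(K\Gamma)^{2/3}n^{1/3}+\frac{K\Gamma}{p}
=\tilde O\Big(d\sqrt n+(Kd^2)^{2/3}n^{1/3}+\frac{Kd^2}{p}\Big).$$

The proof rests on two lemmas. The first says that a random query is nearly optimistic often enough.

**Lemma 4.4.** *Suppose $\mathcal E_t$ holds, and fix an action $A$ with no fresh item in its support. With probability at least $1/(8en)$ over the random query,*
$$f(A,\tilde w)\ge f(A,w_t)-n^{-1/2}-K\tau.$$

The second says that a query can greatly overrate an action only if playing that action is informative. Define
$$U_t(A)=\mathbb E\min\Big\{1,\sum_{a\in O}u_{t,a}\Big\},$$
where $O$ is the set inspected by $A$ under the true means $w_t$.

**Lemma 4.5.** *Suppose $\mathcal E_t$ holds. For every action $A$ and every possible value $\tilde w$ of the random query, with arbitrary values in $[0,1]$ on fresh items,*
$$f(A,\tilde w)-f(A,w_t)\le\sqrt{U_t(A)}+3\sqrt{K/\tau}\;U_t(A).$$

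Lemma 4.1 gives $\mathbb E\sum_tU_t(A_t)\le\Gamma$, and the choice of $\tau$ balances $nK\tau$ against $\sqrt{K/\tau}\,\Gamma$. Appendix A gives the details.

For comparison, here is what the same estimates give under the two assumptions considered by Li et al. (2016).

**Proposition 4.6.** *In the model of Section 3, and without $p$-observability, $\alpha$-regret at most $8\sqrt{n\Gamma}+1=\tilde O(d\sqrt n)$ is achievable with one call per round in either of these cases:*

1. *every $f(A,\cdot)$ is non-decreasing;*
2. *the oracle $\alpha$-approximately maximizes $f(A,w)$ jointly over $A\in\mathcal S_t$ and $w$ in a given box.*

#### 4.2.2. Disjunctive and Conjunctive Stopping

Call the problem *disjunctive* if every action inspects its items in a fixed order and stops no later than the first weight equal to $1$. Call it *conjunctive* if the same holds with $0$ in place of $1$. The reward may depend in any way on the list and the stopping position.

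In these cases we omit step 2 of Algorithm 1. In each query, every fresh item independently receives the stopping value with probability $1/(K+1)$ and the other binary value otherwise. We take $M=\lceil8e^2(K+1)n\ln n\rceil$.

**Theorem 4.7.** *For disjunctive and for conjunctive problems, without $p$-observability, this variant satisfies*
$$R^\alpha(n)\le2\sqrt{n\Gamma}+4(K\Gamma)^{2/3}n^{1/3}.$$

The reason is that only the first fresh item that stops the list matters, so the agent can afford to guess it. Appendix B proves this theorem and Proposition 4.6.

#### 4.2.3. Lower Bounds

**Theorem 4.8.** *There is a universal constant $c>0$ with the following property. Let $Q\ge1$ and $r=\lceil44\ln(20Q)\rceil$. Suppose $K,d\ge100r$ and $p,\alpha\in(0,1]$. Every black-box agent that makes at most $Q$ oracle calls in total has, on some $p$-observable instance,*
$$R^\alpha(n)\ge c\,\alpha\min\Big\{n,\ d\sqrt n+H^{2/3}n^{1/3}+H/p\Big\},$$
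*where*

- *(a) $H=Kd^2/r^2$ if the feasible sets may change adaptively;*
- *(b) $H=Kd/r$ if the features, the feasible set and the oracle must be the same in every round.*

*The number of items may be exponential in $d$.*

The construction hides one action whose value has a narrow peak at the true means, along about $\ln Q$ directions. A query close to the estimates misses the peak. A query with large enough noise could raise the value of the hidden action, but the oracle then prefers a single-item action whose true value is poor. The agent must either forgo the hidden action or pay for many observations. Appendix C gives the proof.

Theorems 4.3 and 4.8 together give our main conclusion.

**Corollary 4.9.** *Fix $\alpha\in(0,1]$ and $C\ge3$. Let $Q=(nKd)^C$ and suppose $K,d\ge100\lceil44\ln(20Q)\rceil$. Over the $p$-observable instances of Section 3, the minimax $\alpha$-regret of black-box agents with at most $Q$ calls is*
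$$\tilde\Theta\Big(\min\Big\{n,\ d\sqrt n+(Kd^2)^{2/3}n^{1/3}+Kd^2/p\Big\}\Big).$$

### 4.3. Discussions

Since $(Kd^2)^{2/3}n^{1/3}\le d\sqrt n+K^2d^2$, Theorem 4.3 is at most $\tilde O(d\sqrt n+K^2d^2+Kd^2/p)$. It therefore recovers the leading order of Liu et al. (2023) without their monotonicity and smoothness conditions. The observation probability, which multiplies the whole bound of Li et al. (2016), appears only in an additive term.

Those papers also cover cases that we do not, such as the real-valued weights of Li et al. For rewards in $[0,B]$ our bounds scale by $B$, and a problem-specific smoothness constant can be smaller than $B$.

For an independent cascade on a graph in which any node can be seeded and the outgoing edges of seeds are observed, $p=1$. The theorem then applies to every bounded objective that has an offline approximation algorithm. Values may be estimated by simulation: an additive error $\epsilon$ in both the oracle's guarantee and its reported value adds at most $3n\epsilon$ to the regret.

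The lower bound in Theorem 4.8(a) uses the fact that the oracle concerns only the current feasible set. Part (b) shows that the dependence on $n$, $K$ and $p$ does not come from this feature of the model. For a fixed feasible set, we leave open where between $Kd$ and $Kd^2$ the correct parameter lies. We also do not claim that the second term of Theorem 4.7 is tight.

## 5. Conclusions

For contextual cascades with independent binary weights and observable items, an ordinary approximation oracle suffices for the optimal leading regret $\tilde O(d\sqrt n)$, whatever the bounded reward. When feasible sets change adaptively, the extra cost of non-monotone rewards consists of two terms, which we have determined up to logarithms. It remains open whether polylogarithmically many calls per round can achieve the same rate.

## A. Proof of Theorem 4.3

**Proof of Lemma 4.1.** Let $\lambda_t$ be the largest eigenvalue of $V_t$. Since $v_{t,a}\ge b_{t,a}\ge\|x_{t,a}\|_2/\sqrt{\lambda_{t-1}}$, we have $\lambda_t\le\lambda_{t-1}+K\sqrt{\lambda_{t-1}}$. By induction, $\sqrt{\lambda_t}\le1+Kt\le N$, where $N=2nK$.

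For the second claim, use $\det(I+B)\ge1+\operatorname{tr}B$ for positive semidefinite $B$. This gives
$$\det V_t\ge(1+\psi_t)\det V_{t-1},\qquad \psi_t=\sum_{a\in O_t}\|x_{t,a}\|^2_{V_{t-1}^{-1}}/v_{t,a}.$$
Since $\min\{1,\psi\}\le2\ln(1+\psi)$, we obtain $\sum_t\min\{1,\psi_t\}\le4d\ln N$. The claim follows from $\sum_{a\in O_t}u_{t,a}=256\Lambda^2\beta^2\psi_t$.

For the first claim, let $\mathcal C$ be a Euclidean $\beta/(16N)$-net of the ball of radius $\beta/4$, with $|\mathcal C|\le(9N)^d$. Number all inspections in time order. Inspection $i$ has feature $x_i$, mean $w_i$, scale $v_i$ and noise $\eta_i=Y_i-w_i$.

For $y\in\mathcal C$, put $\xi_i=y^\top x_i/v_i$ if both $|y^\top x_i|\le v_i$ and $w_i(1-w_i)\le v_i$, and put $\xi_i=0$ otherwise. Each $\xi_i$ is determined before $Y_i$ is seen, and $|\xi_i\eta_i|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\big(\sum_i(\xi_i\eta_i-\xi_i^2v_i)\big)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/n$,
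$$\sum_i\xi_i\eta_i\le\sum_i\xi_i^2v_i+\ln(n|\mathcal C|)\le\sum_i\xi_i^2v_i+\beta^2/16\tag{4}$$
at all times and for all $y\in\mathcal C$.

We show by induction that (4) implies every $\mathcal E_t$. The event $\mathcal E_1$ holds because $\sqrt d\le\beta/8$. Assume $\mathcal E_1,\dots,\mathcal E_t$. Then $w_i(1-w_i)\le v_i$ for all inspections through round $t$. Let $Z=\sum_ix_i\eta_i/v_i$, summed over these inspections.

If $Z\ne0$, choose $y\in\mathcal C$ nearest to $\frac\beta4V_t^{-1}Z/\|Z\|_{V_t^{-1}}$. The two vectors are within $\beta/16$ in the $V_t$ norm, so
$$\|y\|_{V_t}\le\tfrac{5}{16}\beta,\qquad y^\top Z\ge\tfrac3{16}\beta\|Z\|_{V_t^{-1}}.$$
For $s\le t$ we have $|y^\top x_{s,a}|\le\|y\|_{V_t}\|x_{s,a}\|_{V_{s-1}^{-1}}\le b_{s,a}\le v_{s,a}$. Thus $\xi_i=y^\top x_i/v_i$ throughout, and (4) gives
$$y^\top Z\le\|y\|_{V_t}^2+\beta^2/16\le\tfrac{41}{256}\beta^2.$$
Hence $\|Z\|_{V_t^{-1}}\le\frac{41}{48}\beta$, which is also true if $Z=0$. Finally, $V_t(\hat\theta_t-\theta_*)=Z-\theta_*$, so $\|\hat\theta_t-\theta_*\|_{V_t}\le\frac{41}{48}\beta+\sqrt d\le\beta$. □

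**Proof of Lemma 4.4.** Write $w=w_t$, and consider only the items in the support of $A$.

*Coarse items.* Let $\mu_a$ be the law of $\tilde w_a$. By Lemma 4.2, $|w_a-c_a|\le\sigma_a\sqrt{u_a}\le\rho_a$. So there is a law $\nu_a$ on the same two points with mean $w_a$. Using $\min\{y,\rho\}\ge y\rho$ for $y,\rho\in[0,1]$,
$$\chi^2(\nu_a\|\mu_a)=\frac{(w_a-c_a)^2}{\min\{c_a,\rho_a\}\min\{1-c_a,\rho_a\}}\le\frac{\sigma_a^2u_a}{\sigma_a^2\rho_a^2}=\frac1K.$$
The product laws $\mu$ and $\nu$ therefore satisfy $\mathbb E_\mu(d\nu/d\mu)^2\le(1+1/K)^K\le e$.

Let $G$ be the value of $f(A,\cdot)$ with the coarse coordinates random and the fine coordinates equal to $w$. Multi-affinity gives $\mathbb E_\nu G=f(A,w)$. Since $G\in[0,1]$, the event
$$\mathcal B=\{G\ge f(A,w)-n^{-1/2}\}$$
has $\nu(\mathcal B)\ge n^{-1/2}$. By Cauchy–Schwarz, $\mu(\mathcal B)\ge\nu(\mathcal B)^2/e\ge1/(en)$.

*Fine items.* Fix coarse coordinates in $\mathcal B$. Let $F(z)$ be the value of $f(A,\cdot)$ when the fine coordinates are $c+z$. Then $F(z)$ is the expectation of a $[0,1]$-valued function of independent bits $Y_a$ with means $c_a+z_a$.

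Expand that function in the basis $\prod_{a\in T}(Y_a-c_a)/\sigma_a$, which is orthonormal when $z=0$. This gives
$$F(z)=\sum_T\hat F_T\prod_{a\in T}\frac{z_a}{\sigma_a},\qquad\sum_T\hat F_T^2\le1.$$
If $|z_a|\le\Lambda b_a$ for all $a$, then $\chi:=\sum_az_a^2/\sigma_a^2\le K\tau/64\le1$ by Lemma 4.2. Cauchy–Schwarz over the sets with $|T|\ge2$ yields
$$|F(z)-F(0)-\nabla F(0)^\top z|\le\sqrt{e^\chi-1-\chi}\le\chi\le K\tau/64.\tag{5}$$

Put $z^*_a=(\theta_*-\hat\theta_{t-1})^\top x_a$. Then $|z_a^*|\le b_a$, and $|c_a+z_a^*-w_a|\le\tau/4$ by part 3 of Lemma 4.2. Hence $F(z^*)\ge G-K\tau/4$.

Let $y=\sum_a\partial_aF(0)\,x_a$. On $\mathcal E_t$,
$$\nabla F(0)^\top z^*=y^\top(\theta_*-\hat\theta_{t-1})\le\beta\|y\|_{V_{t-1}^{-1}}.$$
The right side is the standard deviation of the centered Gaussian $\beta y^\top\zeta$. So $\beta y^\top\zeta\ge\nabla F(0)^\top z^*$ with probability at least $5/32$.

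Each $\beta\zeta^\top x_a$ has standard deviation $b_a$. The probability that some fine item of $A$ is clipped is therefore at most $2Ke^{-\Lambda^2/2}=1/32$. Thus, with probability at least $1/8$, the vector $z=\tilde w-c$ satisfies $\nabla F(0)^\top z\ge\nabla F(0)^\top z^*$. Applying (5) to $z$ and $z^*$ then gives
$$f(A,\tilde w)=F(z)\ge F(z^*)-K\tau/32\ge G-K\tau.$$
Since $\zeta$ is independent of the rounding, the lemma follows. □

**Proof of Lemma 4.5.** Write $w=w_t$ and $U=U_t(A)$. Every item that is not fresh has $u_a\le1/K$, so the sum of $u_a$ over such items in $O$ is at most $1$. Consequently,
$$\mathbb E\sum_{a\in O\text{ not fresh}}u_a\le U,\qquad \Pr(O\text{ contains a fresh item})\le KU.\tag{6}$$

For each coarse item, independently draw a pair of bits with means $w_a$ and $\tilde w_a$ that disagree with probability $|w_a-\tilde w_a|$. Run $A$, but abort with reward $1$ on reaching a fresh item or a coarse item whose bits disagree. Let $J$ and $\tilde J$ be the expected rewards of this process when the fine items have means $w$ and $\tilde w$, respectively.

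Until it aborts, the second process follows $A$ under $\tilde w$. Hence $f(A,\tilde w)\le\tilde J$.

Until it aborts, the first process follows $A$ under $w$. Whether an item is reached does not depend on its own bits. For coarse items, $|w_a-\tilde w_a|\le2\sqrt{Ku_a}\le2\sqrt{K/\tau}\,u_a$. By (6) and $K\le\sqrt{K/\tau}$,
$$J\le f(A,w)+KU+2\sqrt{K/\tau}\,U\le f(A,w)+3\sqrt{K/\tau}\,U.$$

For a fine item, Lemma 4.2 gives $|w_a-\tilde w_a|\le\sigma_a\sqrt{u_a}$ and $\tilde w_a(1-\tilde w_a)\ge\sigma_a^2/2$. So $\mathrm{kl}(w_a\|\tilde w_a)\le2u_a$ by (1). By the chain rule and (6), the divergence of the first process's transcript from the second's is at most $2U$. Pinsker's inequality gives $\tilde J\le J+\sqrt U$. □

**Proof of Theorem 4.3.** If $K\Gamma>n$, the claimed bound exceeds $n$. We may therefore assume $K\Gamma\le n$, which means $\tau=(\Gamma/(n\sqrt K))^{2/3}$.

Write $U_t=U_t(A_t)$. By Lemma 4.1, $\mathbb E\sum_tU_t\le\Gamma$, and the rounds in which $\mathcal E_t$ fails contribute at most $1$ to the regret.

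If round $t$ uses step 2, then $U_t\ge p/K$. Its regret is at most $1\le KU_t/p$.

Suppose that round $t$ uses step 3 and $\mathcal E_t$ holds. Let $A_t^*$ be an optimal action, and let $\tilde w$ be the query that produced $A_t$. With probability at least $1-1/n$, one of the $M$ queries, say $\tilde w'$, satisfies Lemma 4.4 for $A_t^*$. The selection rule and the oracle's guarantee then give
$$f(A_t,\tilde w)\ge\alpha f(A_t^*,\tilde w')\ge\alpha f(A_t^*,w_t)-n^{-1/2}-K\tau.$$
Apply Lemma 4.5, sum over rounds and use Cauchy–Schwarz:
$$R^\alpha(n)\le2+\sqrt n+\sqrt{n\Gamma}+nK\tau+3\sqrt{K/\tau}\,\Gamma+K\Gamma/p.$$
Both $nK\tau$ and $\sqrt{K/\tau}\,\Gamma$ equal $(K\Gamma)^{2/3}n^{1/3}$, and $2+\sqrt n\le\sqrt{n\Gamma}$. □

## B. Proofs of Proposition 4.6 and Theorem 4.7

**Proof of Proposition 4.6.** In case 1, query $\tilde w_a=\min\{1,m_a+b_a\}$. In case 2, optimize over the box of all $\tilde w\in[0,1]^E$ with $|\tilde w_a-m_a|\le b_a$. On $\mathcal E_t$, either rule yields a pair $(A,\tilde w)$ with $\tilde w$ in this box and $f(A,\tilde w)\ge\alpha f(A_t^*,w)$, where $w=w_t$. By Lemma 4.1 and Cauchy–Schwarz, it suffices to prove $f(A,\tilde w)-f(A,w)\le8\sqrt U$, where $U=U_t(A)$.

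Let $A'$ follow $A$, but abort with reward $1$ just before the sum of $u_a$ over inspected items would exceed $1/4$. Under $w$ it aborts with probability at most $4U$. Let $W\le1/4$ be the sum of $u_a$ over the items inspected by $A'$, and let $P_y$ be the law of its transcript under means $y$.

By Lemma 4.2, (1) and the chain rule, $\mathrm{KL}(P_y\|P_c)\le\mathbb E_yW$ for $y\in\{w,\tilde w\}$. Put $h=\|\sqrt{P_w}-\sqrt{P_{\tilde w}}\|_2$. This Hellinger distance is a metric. It is at least the total variation distance and at most the square root of the divergence. Thus
$$h\le\sqrt{\mathbb E_wW}+\sqrt{\mathbb E_{\tilde w}W}\le2\sqrt{\mathbb E_wW}+h/2.$$
The last step is Minkowski's inequality together with $\sqrt W\le1/2$. Hence $h\le4\sqrt U$, and
$$f(A,\tilde w)\le f(A',\tilde w)\le f(A',w)+h\le f(A,w)+4U+4\sqrt U.$$
Since $U\le1$, the claim follows. □

**Proof of Theorem 4.7.** By multi-affinity, some binary assignment to the fresh items of $A_t^*$ has value at least $f(A_t^*,w_t)$ when the other items keep their true means.

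Items after the first fresh item assigned the stopping value are never reached. We may therefore choose the assignment so that at most one fresh item has that value. A random query produces this assignment with probability at least
$$\frac1{K+1}\Big(\frac K{K+1}\Big)^K\ge\frac1{e(K+1)}.$$

Fixing these weights turns $A_t^*$ into an action with no fresh items, to which Lemma 4.4 applies. So each query satisfies the conclusion of that lemma for $A_t^*$ with probability at least $1/(8e^2(K+1)n)$. Lemma 4.5 already allows fresh items. The proof of Theorem 4.3 now applies, with no round using step 2. □

## C. Proof of Theorem 4.8

It suffices to treat $\alpha=1$. Given an instance for $\alpha=1$, add a copy of each action with its reward multiplied by $\alpha$, and hand the agent only these copies. The oracle is then $\alpha$-approximate, and the $\alpha$-regret is $\alpha$ times the original regret.

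We bound the average regret over random instances, which bounds the regret on the worst one. Notation in this appendix is independent of Appendices A and B.

### C.1. The hidden action

Write $z_a=2w_a-1$ and $\xi_a=2Y_a-1$. Let $k=\lfloor K/r\rfloor\ge100$. For $\phi\in(0,\pi/2]$, put
$$\delta=\sqrt k\tan(\phi/k)\le1.01\,\phi/\sqrt k\le1/2.$$
Given disjoint groups $G_1,\dots,G_r$ of $k$ items each and signs $\omega\in\{\pm1\}^r$, define
$$g_j(z)=\prod_{a\in G_j}\Big(1+\frac{\mathrm iz_a}{\sqrt k}\Big),\qquad
\Phi_\omega(z)=\frac1r\sum_{j=1}^r\operatorname{Re}\big(e^{-\mathrm i\omega_j\phi}g_j(z)\big),$$
where $\mathrm i^2=-1$. The function $\Phi_\omega$ is multi-affine, so $\mathbb E\,\Phi_\omega(\xi)=\Phi_\omega(z)$. With $Z=\|z\|_\infty$, we have $1\le|g_j(z)|\le e^{Z^2/2}\le\sqrt e$.

Say that $z$ *matches* $\omega$ if $z_a=\omega_j\delta$ for all $j$ and all $a\in G_j$. In that case $g_j(z)$ has argument $\omega_j\phi$, so $\Phi_\omega(z)\ge1$.

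We use two constructions. In both, the known actions are some *probes* and an *idle* action, which inspects nothing and pays $1/2$. There is also one *hidden* action, which inspects all the groups.

**Construction I.** Take $\Delta\in(0,1/4]$ and define $\phi$ by $1-\cos\phi=8\Delta^2$. Then $\phi=2\arcsin(2\Delta)\le4.2\Delta$, so $\delta\le5\Delta/\sqrt k\le\Delta/2$.

- For each item $a$ and each sign, a probe inspects $a$ and pays $\frac12+\frac13(\pm\xi_a-\Delta)$.
- The hidden action pays $\frac12+\frac16(\Phi_\omega(\xi)-1+\Delta^2)$.

Set $(\epsilon,\kappa,q)=(\Delta^2/6,\ \Delta/6,\ 1)$.

**Construction II.** Take $\phi=\pi/2$, so that $\delta^2\le3/k$.

- For each item $a$, a probe inspects $a$ with probability $p$ and pays $0$.
- The hidden action pays $\frac12+\frac16(\Phi_\omega(\xi)-\frac12)$.

Set $(\epsilon,\kappa,q)=(1/12,\ 1/2,\ p)$.

All rewards lie in $[0,1]$, and both constructions are $p$-observable. If $\|z\|_\infty\le\delta$, every probe has value at most $1/2-\kappa$. If $z$ matches $\omega$, the hidden action has value at least $1/2+\epsilon$.

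The oracle returns a best known action, with fixed tie-breaking, unless the hidden action is strictly better. In that case it returns the hidden action, and we say that the query *exposes* it.

**Lemma C.1.** *In either construction, fix the groups and a query. If $\omega$ is uniform, the query exposes the hidden action with probability at most $e^{-r/22}$.*

**Proof.** Let $z$ describe the query. In Construction II, $\Phi_\omega(z)=\frac1r\sum_j\omega_j\operatorname{Im}g_j(z)$. By Hoeffding's inequality, it exceeds $1/2$ with probability at most $e^{-r/(8e)}\le e^{-r/22}$.

In Construction I, the two possible values of the $j$th summand of $\Phi_\omega$ average to $\cos\phi\operatorname{Re}g_j(z)$. So for at least one choice of $\omega_j$, the summand is at most $e^{Z^2/2}\cos\phi$. With probability at least $1-e^{-r/8}$, at least $r/4$ of the signs are of this kind. Then
$$\Phi_\omega(z)\le e^{Z^2/2}\Big(1-\frac{1-\cos\phi}{4}\Big)=e^{Z^2/2}(1-2\Delta^2)\le1+Z^2-2\Delta^2.$$
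The hidden action then has value at most
$$\frac12+\frac{Z^2-\Delta^2}6\le\frac12+\frac{\max\{0,Z-\Delta\}}3.$$
The right side is the value of the best known action. □

Define the *blind game* to be the game in which the oracle ignores the hidden action. When run with the same randomness, the blind and real games agree until some query of the blind game would have exposed the hidden action. Every round has nonnegative regret because $\alpha=1$.

### C.2. Changing feasible sets

**Lemma C.2.** *Let $h=\lfloor(d-1)/(64r)\rfloor$ and $N_0=rh^2/(40q\delta^2)$. For either construction, there is a random instance with adaptively chosen feasible sets on which the regret is at least $\frac1{20}\min\{n\epsilon,\kappa N_0\}$.*

**Proof.** *Items.* Use one constant coordinate and $8r$ blocks of $8h$ coordinates. Draw $s=(s_1,\dots,s_{8r})$ uniformly, with $s_j\in\{\pm1\}^{8h}$.

For each block $j$ and each $y\in\{0,\pm1\}^{8h}$ with exactly $h$ nonzero entries, create $k$ items of type $(j,y)$. Their feature is $(1,y/\sqrt h)/\sqrt2$, with $y$ placed in block $j$. Let
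$$\theta_*=\sqrt2\,\Big(\frac12,\ \frac{\delta s}{2\sqrt h}\Big).$$
Then $\|\theta_*\|_2^2=\frac12+32r\delta^2\le d$, and an item of type $(j,y)$ has $z=\delta\,y^\top s_j/h\in[-\delta,\delta]$.

*Feasible sets.* In each round, the environment privately draws a new sample $s'$ from the posterior of $s$ given the outcomes of past probes. Each probe concerns one block, so this posterior is a product over blocks. Call block $j$ *split* if $s_j$ and $s_j'$ differ in at least $h$ coordinates. If fewer than $r$ blocks are split, the round has no hidden action.

Otherwise, take the first $r$ split blocks. For each of them, restrict $s_j$ to the first $h$ coordinates where it differs from $s'_j$, and put zeros elsewhere. Let $y_j$ be this vector or its negative, whichever has first nonzero entry $+1$. The hidden action uses the items of type $(j,y_j)$ as a group, with sign $\omega_j=y_j^\top s_j/h$. The true means match $\omega$.

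*Exposure.* In the blind game, condition on everything the agent has seen or drawn before it plays in round $t$. This determines all of its queries in that round. The pairs $(s_j,s_j')$ are conditionally independent, and each pair is exchangeable.

Swapping $s_j$ and $s'_j$ in a selected block leaves the groups unchanged and flips $\omega_j$. So $\omega$ is uniform given the queries and the groups. By Lemma C.1, the probability of any exposure during the game is at most $Qe^{-r/22}\le1/20$.

*Many probes.* Let $\mathcal T$ be the event that the agent plays more than $N_0$ probes in the blind game. If $\Pr(\mathcal T)\ge1/10$, it does so in the real game with probability at least $1/20$. The regret is then at least $\kappa N_0/20$.

*Few probes.* Suppose $\Pr(\mathcal T)<1/10$. Modify the blind agent so that it idles instead of exceeding $N_0$ probes. Let $N_j$ count its probes of block $j$, and fix a round $t$.

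For a coordinate $i$ of block $j$, let $D_i$ be the total variation distance between the laws of the history before round $t$ under the two signs of that coordinate. Flipping the sign changes means only in block $j$, and by at most $\delta/h$. All means lie in $[1/4,3/4]$. Convexity, the chain rule, (1) and Pinsker's inequality give
$$D_i^2\le3q\delta^2\,\mathbb E[N_j]/h^2.$$
The average of $D_i^2$ over all coordinates is therefore at most $3q\delta^2N_0/(8rh^2)<1/100$.

If $\pi$ is the posterior probability that coordinate $i$ is positive, then $s$ and $s'$ differ there with probability
$$\mathbb E[2\pi(1-\pi)]\ge\mathbb E\min\{\pi,1-\pi\}=(1-D_i)/2.$$
So the expected fraction of differing coordinates is at least $0.45$. When fewer than $r$ blocks are split, this fraction is at most $1/8+1/8$. Hence the hidden action is present in round $t$ with probability at least $1/5$.

Now exclude $\mathcal T$ and exposure. With probability at least $\frac15-\frac1{10}-\frac1{20}=\frac1{20}$, round $t$ of the real game has a hidden action that the agent does not play. Summing over rounds gives regret at least $n\epsilon/20$. □

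### C.3. A fixed feasible set

**Lemma C.3.** *Let $m=\lfloor d/r\rfloor$ and $N_0=mr/(176q\delta^2)$. For either construction, there is a random instance with fixed features, feasible set and oracle on which the regret is at least $\frac12\min\{n\epsilon,\kappa N_0\}$.*

**Proof.** Divide $mr$ coordinates into $m$ blocks of size $r$. Draw $s\in\{\pm1\}^{mr}$ and a block $J$ uniformly and independently. Coordinate $i$ has $k$ items whose feature is the $i$th unit vector, and $\theta_{*,i}=(1+\delta s_i)/2$. The groups of the hidden action are the item sets of the coordinates in block $J$, and $\omega=s_J$.

Stop the blind game just before the agent plays a probe that would bring its total above $N_0$. Let $X$ be its view, including its coins and queries. Then $(s,X)$ is independent of $J$.

Comparing each observed bit with a fair coin and using (1) bounds the mutual information by $I(s;X)\le N_0q\delta^2$. The blocks of $s$ are independent, so
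$$I(s_J;X\mid J)\le I(s;X)/m\le r/176.$$

Let $\mathcal F$ be the event that a query in $X$ exposes the hidden action. If $s_J$ were replaced by independent uniform signs, Lemma C.1 would bound the probability of $\mathcal F$ by $Qe^{-r/22}\le e^{-r/44}$. Data processing, applied to the indicator of $\mathcal F$, gives
$$\Pr(\mathcal F)\cdot\frac r{44}\le\frac r{176}+\ln2.$$
Since $r\ge131$, we get $\Pr(\mathcal F)\le1/2$. Outside $\mathcal F$, the agent in the real game either plays more than $N_0$ probes or never plays the hidden action. □

### C.4. The leading term and the conclusion

The last lemma is the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24), written for binary weights. Its instances are monotone and use lists of length one. It therefore also shows that the term $d\sqrt n$ is needed in Proposition 4.6 and Theorem 4.7.

**Lemma C.4.** *Let $d\ge2$ and $m=\min\{d-1,\lfloor\sqrt n\rfloor\}$. Every agent has regret at least $m\sqrt n/16$ on some fixed instance in which all actions are known.*

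**Proof.** Let $\eta=1/(8\sqrt n)$ and draw $s\in\{\pm1\}^m$ uniformly. For each $y\in\{\pm1\}^m$, create an item with feature $(1,y/\sqrt m)/\sqrt2$ and an action that inspects it and pays its weight. With $\theta_*=\sqrt2(\frac12,\eta\sqrt m\,s)$, its mean is $\frac12+\eta\,y^\top s\in[\frac38,\frac58]$.

By (1), flipping one sign of $s$ changes the law of the history by divergence at most $18\eta^2n<1/2$, and hence by total variation at most $1/2$. So in every round, each coordinate of the chosen $y$ differs from that of $s$ with probability at least $1/4$. Each such error costs $2\eta$, for a total of at least $nm\eta/2$. □

**Proof of Theorem 4.8.** Let $D=rh^2$ in case (a) and $D=r\lfloor d/r\rfloor$ in case (b). In both cases $Dk=\Omega(H)$. Lemmas C.2 and C.3 give regret
$$\Omega\big(\min\{n\epsilon,\ \kappa D/(q\delta^2)\}\big).$$

For Construction I, this is $\Omega(\min\{n\Delta^2,Dk/\Delta\})$. Choosing $\Delta=\frac14\min\{1,(Dk/n)^{1/3}\}$ gives $\Omega(\min\{n,H^{2/3}n^{1/3}\})$.

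For Construction II, it is $\Omega(\min\{n,H/p\})$.

Lemma C.4 gives $\Omega(\min\{n,d\sqrt n\})$. The largest of these three bounds is at least a universal constant times $\min\{n,\ d\sqrt n+H^{2/3}n^{1/3}+H/p\}$. □
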